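# The price of unknown demicontractive constants in pseudomonotone equilibrium and common fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-adaptive extragradient methods do not need the Lipschitz-like constants of an equilibrium bifunction. We determine what it costs to dispense also with the constants $\kappa_i$ of a countable family of demicontractive mappings $S_i$ satisfying the endpoint condition, in an infinite-dimensional Hilbert space. A method knows a bound $R$ on its initial distance to a solution, evaluates the family at $N$ points, and returns a point $\hat x$. We prove that the bounds
$$\tfrac{1-\kappa_i}{2}\,\mathbb E\,d(\hat x,S_i\hat x)\le a_iR/\sqrt N\qquad(i\ge1)$$
can be guaranteed for all $N$ if and only if $\sum_i1/a_i\le1$. For $m$ mappings whose constants have a known upper bound $\kappa<1$, the best common factor is exactly $m/(m-(m-1)\kappa)$. Deterministic methods lose more. Up to powers of $\log N$, the critical growth of $a_i$ is $i$ for randomized methods and $i^{3/2}$ for deterministic ones. The upper bounds allow $\sup_i\kappa_i=1$ and also control the residual of a pseudomonotone equilibrium problem with unknown Lipschitz-like constants.

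**MSC:** 47H10; 47J25; 65K15; 90C60

**Keywords:** Demicontractive mapping; Common fixed point; Equilibrium problem; Self-adaptive method; Oracle complexity

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for a bifunction $f$ asks for a point $p\in C$ such that
$$f(p,y)\ge0\qquad\forall y\in C. \tag{1.1}$$
We write $EP(f)$ for its solution set. Further constraints are often given as fixed point sets $F(S_i)$, and one then seeks a point of
$$Sol=EP(f)\cap\bigcap_{i\ge1}F(S_i).$$

Hieu [8] solved (1.1) for pseudomonotone $f$ by a subgradient extragradient method whose stepsize depends on the Lipschitz-like constants of $f$. Yang and Liu [17] removed this dependence. Jolaoso and Aphane [9] added inertia and a countable family of multivalued $\kappa_i$-demicontractive mappings, a class whose single-valued form goes back to [7, 12]. From the extragradient point $z_n$ they compute
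$$x_{n+1}=\delta_n\phi(x_n)+(1-\delta_n)\Big(\beta_{n,0}z_n+\sum_{i=1}^n\beta_{n,i}v_{n,i}\Big),\qquad v_{n,i}\in S_iz_n, \tag{1.2}$$
where $\phi$ is a contraction and the weights must satisfy
$$\liminf_{n\to\infty}(\beta_{n,0}-\kappa)\beta_{n,i}>0,\qquad\kappa=\max_i\kappa_i. \tag{1.3}$$

Their method thus adapts to the constants of $f$ but not to those of the $S_i$. Moreover, in their first example $\kappa_i\to1$, so (1.3) cannot hold (see Example 4.1). The two kinds of constants differ in nature. A wrong Lipschitz-like constant can be detected at computed points, whereas the demicontractive inequality involves an unknown fixed point. This suggests the following question.

> *How much accuracy must a method give up if it is not told the constants $\kappa_i$?*

Adaptivity has been studied for a single mapping. Diakonikolas [5] adapts to an unknown Lipschitz constant. Kwon [11] uses regret minimization to adapt to an unknown scaling of the mapping, and [19] improves the dependence on the distance to the solution. Carmon and Hinder [3] defined the price of adaptivity and bounded it from below for a single stochastic convex objective. We know of no earlier lower bound for a family of mappings with unknown constants.

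We show that for families the price is polynomial in the number of mappings. The table gives the optimal factor in front of $R/\sqrt N$ for $m$ mappings when $\dim H=\infty$.

| Information and type of method | Optimal factor |
|---|---|
| All $\kappa_i$ known | $1$ |
| A bound $\kappa\ge\max_i\kappa_i$ known, randomized | $m/(m-(m-1)\kappa)$ |
| No information, randomized | $m$ |
| No information, deterministic | $m^{3/2}$, up to powers of $\log N$ |

The first three factors are attained for every $N$ and are sharp as $N\to\infty$. The lower bound in the last row is proved for $N\ge m^3$ with $\lceil\log_2(N+1)\rceil\le m/2$. For countable families we find all bounds attainable by randomized methods, and the critical exponent for deterministic ones.

Several tools are borrowed:

- Normalized steps are classical [14], and returning a random iterate follows [6].
- Hiding orthogonal directions from a method is due to Nemirovski and Yudin [13]; see [16] for the randomized form.
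- Lemma 3.6 is the strongly adaptive scheme of [4], applied to online gradient descent [18].
- The greedy choice in Algorithm 3.5 is modelled on online Nash welfare allocation [2].
- A trade-off between guarantees for different indices appears for prediction with experts in [10].

The main new ingredient is a simplex of candidate solutions, whose barycentric coordinates force a method to divide its accuracy among the mappings.

Section 2 collects the tools. Section 3 gives the algorithms and the lower bounds, and Section 4 contains two examples.

## 2 Preliminaries

We write $P_D$ for the metric projection onto $D$, $N_C$ for the normal cone, and $\partial_2$ for the subdifferential in the second variable. We put $x^\circ=x/\|x\|$ for $x\ne0$ and $0^\circ=0$. The symbol $\mathbf 1[\cdot]$ is an indicator, and $\log$ is the natural logarithm.

Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with Hausdorff metric $\mathcal H$. A mapping $S:H\to CB(H)$ with $F(S)=\{p:p\in Sp\}\neq\emptyset$ is *$\kappa$-demicontractive*, where $0\le\kappa<1$, if
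$$\mathcal H(Sx,Sp)^2\le\|x-p\|^2+\kappa\,d(x,Sx)^2\qquad\forall x\in H,\ p\in F(S).$$
It satisfies the *endpoint condition* if $Sp=\{p\}$ for all $p\in F(S)$.

**Lemma 2.1** *If $S$ is $\kappa$-demicontractive and satisfies the endpoint condition, then*
$$\langle x-v,x-p\rangle\ge\tfrac{1-\kappa}{2}\|x-v\|^2\qquad\forall x\in H,\ v\in Sx,\ p\in F(S). \tag{2.1}$$
*Conversely, a single-valued $S$ that has a fixed point and satisfies (2.1) is $\kappa$-demicontractive.*

*Proof* We have $\|v-p\|\le\mathcal H(Sx,Sp)$ and $d(x,Sx)\le\|x-v\|$, with equality in both for single-valued $S$. Expanding the square shows that $\|v-p\|^2\le\|x-p\|^2+\kappa\|x-v\|^2$ is equivalent to (2.1). ∎

The subgradient extragradient step evaluates $f$ outside $C$. We therefore take $f:H\times H\to\mathbb R$ and assume:

- **(A1)** $f(x,x)=0$ for all $x$, and for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$;
- **(A2)** $f(x,\cdot)$ is convex and continuous for all $x$;
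- **(A3)** there are $c_1,c_2>0$ with $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z$.

Fix $\mu\in(0,1)$ and an initial stepsize $\lambda>0$. The following is the step of [8, 9, 17], with backtracking.

> **Step E** (at a point $w$). Compute
> $$y=\arg\min_{u\in C}\{\lambda f(w,u)+\tfrac12\|w-u\|^2\}.$$
> Choose $\zeta\in\partial_2f(w,y)$ with $w-\lambda\zeta-y\in N_C(y)$, and put $T=\{u:\langle w-\lambda\zeta-y,u-y\rangle\le0\}$. Compute
> $$z=\arg\min_{u\in T}\{\lambda f(y,u)+\tfrac12\|w-u\|^2\}.$$
> If $2\lambda[f(w,z)-f(w,y)-f(y,z)]>\mu(\|w-y\|^2+\|y-z\|^2)$, halve $\lambda$ and repeat. Otherwise keep $\lambda$ for the next call, and return $z$ and
> $$r=\big[(1-\mu)(\|w-y\|^2+\|y-z\|^2)\big]^{1/2}.$$

By (A3), $\lambda$ is halved only when $\lambda>\mu/(2\max\{c_1,c_2\})$. Hence $\lambda$ stays bounded away from zero, and the total number of repetitions is bounded independently of the number of calls. The number $r$ is the equilibrium residual: $r=0$ gives $w=y$, and so $w\in EP(f)$.

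**Lemma 2.2** *For every $p\in EP(f)$, Step E gives*
$$\|z-p\|^2\le\|w-p\|^2-r^2\qquad\text{and}\qquad\langle(w-z)^\circ,w-p\rangle\ge r.$$

*Proof* Since $p\in C\subset T$ and $f(y,p)\le0$, the optimality of $z$ gives $-\lambda f(y,z)\ge\langle w-z,p-z\rangle$. Since $z\in T$,
$$\lambda[f(w,z)-f(w,y)]\ge\lambda\langle\zeta,z-y\rangle\ge\langle w-y,z-y\rangle.$$
Adding these inequalities and doubling, we get
$$2\lambda[f(w,z)-f(w,y)-f(y,z)]\ge\|z-p\|^2-\|w-p\|^2+\|w-y\|^2+\|y-z\|^2.$$
The acceptance test now gives the first claim. Consequently
$$2\langle w-z,w-p\rangle\ge\|w-z\|^2+r^2\ge2r\|w-z\|.$$
This gives the second claim if $z\ne w$. If $z=w$, the first claim forces $r=0$. ∎

**Lemma 2.3** *Let $0\le\kappa<1$ and $\ell\in[0,\infty)^m$. There is a probability vector $\beta$ such that*
$$\kappa\beta_i\ell_i+(1-\kappa)\sum_{j=1}^m\beta_j\ell_j\ge\Big(1-\kappa+\frac\kappa m\Big)\ell_i\qquad(1\le i\le m). \tag{2.2}$$

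*Proof* If $\kappa=0$ or $\ell=0$, put all the weight on a largest $\ell_i$. Otherwise set $\beta_i=0$ when $\ell_i=0$, and
$$\beta_i=\max\Big\{0,\ \frac1m+\frac{1-\kappa}{\kappa}\Big(1-\frac s{\ell_i}\Big)\Big\}\quad\text{when }\ell_i>0.$$
By continuity we can choose $s\in\mathbb R$ with $\sum_i\beta_i=1$. Since $\kappa\beta_i\ell_i\ge\kappa\ell_i/m+(1-\kappa)(\ell_i-s)$ when $\ell_i>0$, it suffices to prove $s\le\sum_j\beta_j\ell_j$. We may assume $s>0$.

Summing over the support $A$ of $\beta$ gives $\sum_{i\in A}(1-s/\ell_i)\ge0$. So $s$ is at most the harmonic mean of $(\ell_i)_{i\in A}$, and hence at most their arithmetic mean. As $\beta_i$ is nondecreasing in $\ell_i$, Chebyshev's sum inequality bounds the arithmetic mean by $\sum_j\beta_j\ell_j$. ∎

**Lemma 2.4** *Let $B\subset H$ be a finite-dimensional subspace and $\Delta\subset B$ a nonempty compact convex set. For $c\in B$ and $x\in H$, put*
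$$c^x=c+\|c\|(P_\Delta x-P_Bx)^\circ\in B.$$
*Then $\|c^x\|\le2\|c\|$, and $\langle c^x,a-x\rangle\ge\langle c,a-P_\Delta x\rangle$ for all $a\in\Delta$.*

*Proof* The norm bound is clear. Put $e=P_\Delta x-P_Bx$. Since $P_\Delta x=P_\Delta P_Bx$, we have $\langle e,a-P_\Delta x\rangle\ge0$. Hence
$$\langle c^x,a-x\rangle=\langle c^x,a-P_\Delta x+e\rangle\ge\langle c,a-P_\Delta x\rangle+\langle c,e\rangle+\|c\|\|e\|\ge\langle c,a-P_\Delta x\rangle.\qquad∎$$

## 3 Main results

From now on $H$ is infinite-dimensional. Only the lower bounds use this. A *problem* consists of the following data:

- **(C1)** a set $C$ as above and a bifunction $f$ satisfying (A1)–(A3);
- **(C2)** $\kappa_i$-demicontractive mappings $S_i:H\to CB(H)$, $i\ge1$, satisfying the endpoint condition;
- **(C3)** a point $x_0$ and a number $R>0$ such that $\|x_0-p\|\le R$ for some $p\in Sol$.

The problem *has $m$ mappings* if $S_i$ is the identity for $i>m$. We put
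$$\gamma_i=\frac{1-\kappa_i}2,\qquad\rho_i(x)=\gamma_i\,d(x,S_ix).$$
By (2.1), for every $v\in S_ix$,
$$\rho_i(x)\le\gamma_i\|x-v\|\le\langle(x-v)^\circ,x-p\rangle\le\|x-p\|. \tag{3.1}$$
Thus $\rho_i(x)$ is the lower bound for $\|x-p\|$ that the mapping $S_i$ provides. It is the residual in which the classical rate $R/\sqrt N$ is expressed (see Remark 3.10(i)).

A *method with $N$ rounds* is given $C$, $f$, $x_0$, $R$ and $N$. In each round it chooses a point $x\in H$ and is shown all the sets $S_ix$. It then returns a point $\hat x\in H$. Its choices may depend measurably on earlier answers and on a random seed. If no seed is used, the method is *deterministic*. This class contains (1.2) and its inertial variants. Our own algorithms use only one element of $S_ix$, for finitely many $i$.

> **Algorithm 3.1** (Normalized parallel method)
>
> **Step 0.** Put $x_1=x_0$ and $\eta=R/\sqrt N$. Choose one of two weight rules.
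>
> (a) Fix $\omega_i>0$ with $\sum_i\omega_i\le1$. Let $I=\{i:\omega_i\sqrt{2N}>1\}$ and $\beta_{k,i}=\omega_i$.
>
> (b) If there are $m$ mappings and a bound $\max_i\kappa_i\le\kappa<1$ is known, let $I=\{1,\dots,m\}$. In round $k$, take $(\beta_{k,i})_{i\in I}$ from Lemma 2.3 applied to $(\ell_{k,i})_{i\in I}$.
>
> For $k=1,\dots,N$ perform Steps 1 and 2.
>
> **Step 1.** Apply Step E at $x_k$ to obtain $z_k$ and $r_k$. For $i\in I$, choose $v_{k,i}\in S_iz_k$ and put $\ell_{k,i}=\|z_k-v_{k,i}\|$.
>
> **Step 2.** Put $x_{k+1}=z_k-\eta\sum_{i\in I}\beta_{k,i}(z_k-v_{k,i})^\circ$.
>
> **Step 3.** Return $\hat x=z_\nu$, where $\nu$ is uniform on $\{1,\dots,N\}$.

**Lemma 3.2** *Algorithm 3.1 satisfies $\mathbb E\,r_\nu^2\le2R^2/N$. For every $i$ it also satisfies*
$$\mathbb E\rho_i(\hat x)\le\frac{R}{\omega_i\sqrt N}\ \text{ under (a)},\qquad\mathbb E\rho_i(\hat x)\le\frac{m}{m-(m-1)\kappa}\,\frac R{\sqrt N}\ \text{ under (b)}.$$

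*Proof* Put $A_k=\sum_{i\in I}\beta_{k,i}\gamma_i\ell_{k,i}$. By Lemma 2.2 and (3.1),
$$\|x_{k+1}-p\|^2\le\|z_k-p\|^2-2\eta A_k+\eta^2\le\|x_k-p\|^2-r_k^2-2\eta A_k+\eta^2.$$
Summation gives $\|z_k-p\|^2\le2R^2$ and $\sum_kr_k^2+2\eta\sum_kA_k\le2R^2$. This proves the bound on $r_\nu$, and also $\mathbb EA_\nu\le R/\sqrt N$.

Under (a), we have $\omega_i\rho_i(z_k)\le A_k$ for $i\in I$. For $i\notin I$, (3.1) gives $\rho_i(z_k)\le\sqrt2R\le R/(\omega_i\sqrt N)$.

Under (b), we have $\gamma_j\ge(1-\kappa)/2\ge(1-\kappa)\gamma_i$ for all $i,j\in I$. Hence, by (2.2),
$$A_k\ge\gamma_i\Big(\kappa\beta_{k,i}\ell_{k,i}+(1-\kappa)\sum_j\beta_{k,j}\ell_{k,j}\Big)\ge\Big(1-\kappa+\frac\kappa m\Big)\rho_i(z_k).$$
Taking expectations finishes the proof. ∎

The next lemma shows that these constants cannot be improved. In both lower bounds below we take $C=H$, $f\equiv0$ and $x_0=0$, and we scale so that $R=1$.

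**Lemma 3.3** *Let $m\ge1$, $0<\delta\le1$, $0<\varepsilon<1/5$ and $N\ge4/(\varepsilon^3\delta^2)$. For every method with $N$ rounds there are numbers $\bar q_1,\dots,\bar q_m>0$ with*
$$\sum_{j=1}^m\bar q_j=1+(m-1)\delta$$
*and the following property. For each $j\le m$ there is a problem with $m$ single-valued mappings, in which $\kappa_j=0$ and $\kappa_i=1-\delta$ for the other $i\le m$, such that*
$$\mathbb E\rho_j(\hat x)\ge\frac{1-5\varepsilon}{\bar q_j}\,\frac R{\sqrt N}.$$

*Proof* **The problems.** Take orthonormal vectors $b_1,\dots,b_m$. Let $B$ be their span and let $\Delta=\operatorname{conv}\{\varepsilon b_1,\dots,\varepsilon b_m\}$. For $x\in H$ write $P_\Delta x=\varepsilon\sum_i\xi_i(x)b_i$, where $\xi(x)$ is a probability vector, and put
$$q_i(x)=\delta+(1-\delta)\xi_i(x)\in[\delta,1].$$
Let $(e_1,\dots,e_{N+1})$ be a uniformly random orthonormal system in a subspace of $B^\perp$ of large finite dimension $D$. Put
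$$\theta=\frac{1-\varepsilon}{\sqrt N},\qquad\theta'=(1-\varepsilon)\theta,\qquad p_j=\varepsilon b_j+\theta\sum_{k=1}^{N+1}e_k.$$
Since $N\ge1/\varepsilon$, we have $\|p_j\|^2\le\varepsilon^2+(1+\varepsilon)(1-\varepsilon)^2\le1$.

For $i\le m$ and $x\in H$ define
$$c=\frac{(1-\delta)\theta'}{\varepsilon q_i(x)}\,b_i,\qquad h_{k,i}(x)=e_k+c^x.$$
By Lemma 2.4, $\|c^x\|^2\le4/(\varepsilon^2\delta^2N)\le\varepsilon$. Hence $1\le\|h_{k,i}(x)\|^2\le1+\varepsilon$.

The mappings $S_1,\dots,S_m$ of the $j$th problem are defined in three cases.

1. If $\|x\|>2$, then $S_ix=x-x^\circ$.
2. If $\|x\|\le2$ and $\langle e_k,x\rangle\le\varepsilon\theta$ for some $k$, take the least such $k$ and put
$$S_ix=x+\frac{2\theta'}{(1+\varepsilon)q_i(x)}\,h_{k,i}(x).$$
3. Otherwise, $S_ix=p_j$.

The index $j$ enters only in case 3. The point $p_j$ falls under case 3, and it is the only fixed point of each $S_i$.

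We check (2.1). It is immediate in case 3. In case 1 it follows from $\langle x^\circ,x-p_j\rangle\ge1$. In case 2, Lemma 2.4 gives
$$\langle h_{k,i}(x),p_j-x\rangle\ge\theta'+\frac{(1-\delta)\theta'}{q_i(x)}\big(\mathbf 1[i=j]-\xi_i(x)\big)=\frac{\theta'\big(\delta+(1-\delta)\mathbf 1[i=j]\big)}{q_i(x)}=\frac{(1-\kappa_i)\theta'}{q_i(x)}.$$
Together with $\|h_{k,i}(x)\|^2\le1+\varepsilon$, this yields (2.1).

In cases 1 and 2 we have
$$\rho_j(x)\ge\frac{\theta'}{(1+\varepsilon)q_j(x)}. \tag{3.2}$$
In case 1 this holds because $\rho_j(x)=1/2$ and $\theta'/\delta\le1/2$.

**A reference run.** Run the method with the following answers in round $n$. If $\|x\|>2$, use case 1. Otherwise use the formula of case 2, where $k$ is the least index below $n$ with $\langle e_k,x\rangle\le\varepsilon\theta$, or $k=n$ if there is no such index. Call the queries $x_1,\dots,x_N$ and the output $x_{N+1}$. This run does not involve $j$, and $x_n$ depends only on the seed and on $e_1,\dots,e_{n-1}$.

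Let $G$ be the event that, for every $n\le N+1$, either $\|x_n\|>2$ or $\langle e_n,x_n\rangle\le\varepsilon\theta$. Given the seed and $e_1,\dots,e_{n-1}$, the vector $e_n$ is uniform on the unit sphere of a subspace of dimension at least $D-N$. So the conditional mean of $\langle e_n,x_n\rangle^2$ is at most $\|x_n\|^2/(D-N)$. Markov's inequality gives
$$1-\mathbb P(G)\le\frac{4(N+1)}{(D-N)\varepsilon^2\theta^2},$$
and we choose $D$ so that this is at most $\varepsilon$.

On $G$, induction on $n$ shows that the reference run coincides with the true run on each of the $m$ problems. Its output then falls under case 1 or case 2.

**Conclusion.** Put $\bar q_j=\mathbb E\,q_j(x_{N+1})$. These numbers sum to $m\delta+1-\delta$. By (3.2) and the Cauchy–Schwarz inequality, on the $j$th problem
$$\mathbb E\rho_j(\hat x)\ge\frac{\theta'}{1+\varepsilon}\,\mathbb E\frac{\mathbf 1[G]}{q_j(x_{N+1})}\ge\frac{\theta'\,\mathbb P(G)^2}{(1+\varepsilon)\bar q_j}\ge\frac{(1-\varepsilon)^5}{\bar q_j\sqrt N}\ge\frac{1-5\varepsilon}{\bar q_j\sqrt N}.$$
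The expectation is over the seed and the system $(e_k)$. Some fixed system therefore satisfies the same bound. ∎

We can now state the first main result.

**Theorem 3.4**

*(i) Let $a_i>0$ for $i\ge1$. If $\sum_i1/a_i\le1$, then for every $N$ there is a method that guarantees, on all problems,*
$$\mathbb E\rho_i(\hat x)\le a_iR/\sqrt N\qquad\text{for all }i. \tag{3.3}$$
*If $\sum_i1/a_i>1$, then no method guarantees (3.3) once $N$ is large enough.*

*(ii) Consider the problems with $m$ mappings and $\max_i\kappa_i\le\kappa$, where $m$ and $\kappa<1$ are known. For every $N$, the bound (3.3) can be guaranteed with all $a_i$ equal to*
$$\frac{m}{m-(m-1)\kappa}.$$
*No smaller common value can be guaranteed once $N$ is large enough.*

*Proof* The positive statements follow from Lemma 3.2, with $\omega_i=1/a_i$ in (i).

Suppose that a method guarantees (3.3) on the problems of Lemma 3.3, and that $N\ge4/(\varepsilon^3\delta^2)$. Then $(1-5\varepsilon)/a_j\le\bar q_j$ for each $j\le m$, so
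$$(1-5\varepsilon)\sum_{j=1}^m\frac1{a_j}\le1+(m-1)\delta. \tag{3.4}$$
If $\sum_i1/a_i>1$, then (3.4) fails when we choose $m$ large and then $\delta$ and $\varepsilon$ small. For (ii), take $\delta=1-\kappa$ and $\varepsilon$ small. ∎

Algorithm 3.1 uses randomness only to select its output, because it cannot compute $\rho_i$ and so cannot recognize a good iterate. We now show that a deterministic method must pay for this recognition. We begin with the upper bound.

> **Algorithm 3.5** (Deterministic self-adaptive method)
>
> **Step 0.** Let $N\ge3$ and $L=\log N$. Fix $\omega_i>0$ with $\sum_i\omega_i\le1$. Put $n_0=N$, $n_i=\lfloor\omega_iN/2\rfloor$ for $i\ge1$, $I=\{i\ge1:n_i\ge1\}$ and $I_0=I\cup\{0\}$. For $i\in I_0$, split the rounds $1,\dots,N$ into consecutive *$i$-blocks* of length $n_i$, the last possibly shorter, and put $y_i=x_0$. Let $D$ be the closed ball with centre $x_0$ and radius $R$.
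>
> For $k=1,\dots,N$ perform Steps 1–4.
>
> **Step 1.** For every $i\in I_0$ such that $k$ begins an $i$-block, reset $W_i=1$. If this $i$ lies in $I$, also reset $M_i=U_i=\max_{l<k}\ell_{l,i}$, with value $0$ when $k=1$. Put
> $$x_k=\frac{\sum_{i\in I_0}W_i\,n_i^{-1/2}y_i}{\sum_{i\in I_0}W_i\,n_i^{-1/2}}.$$
>
> **Step 2.** Apply Step E at $x_k$ to obtain $z_k$ and $r_k$. For $i\in I$, choose $v_{k,i}\in S_ix_k$ and put $\ell_{k,i}=\|x_k-v_{k,i}\|$. Call $k$ a *jump of $i$* if $\ell_{k,i}>NM_i$. Put $q_{k,i}=0$ if $k$ is a jump of $i$ or $\ell_{k,i}=0$. Otherwise put $q_{k,i}=\ell_{k,i}/(U_i+\ell_{k,i})$.
>
> **Step 3.** Put $\pi_k=\max_{i\in I}\omega_in_iq_{k,i}$, or $\pi_k=0$ if $I=\emptyset$. If $\pi_k=0$, put $g_k=\frac12(x_k-z_k)^\circ$. Otherwise *select* one maximizing index $i$, add $\ell_{k,i}$ to $U_i$, and put
> $$g_k=\tfrac12(x_k-z_k)^\circ+\tfrac12(x_k-v_{k,i})^\circ.$$
>
> **Step 4.** For $i\in I_0$, update in this order:
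> $$W_i\leftarrow W_i\Big(1+\frac{\langle g_k,x_k-y_i\rangle}{4R\sqrt{n_i}}\Big),\qquad y_i\leftarrow P_D\Big(y_i-\frac{R}{\sqrt{n_i}}g_k\Big).$$
>
> **Step 5.** For each $i\in I$ that has a jump, discard the rounds of the last $i$-block containing a jump of $i$. Among the remaining rounds, let $\nu$ minimize
> $$\frac{\pi_k}{3L}+\frac{r_k\sqrt N}{24RL}.$$
> Return $\hat x=x_\nu$.

**Lemma 3.6** *For every $i\in I_0$ and every $i$-block $J$,*
$$\sum_{k\in J}\langle g_k,x_k-p\rangle\le12RL\sqrt{n_i}.$$

*Proof* Let $y_{k,i}$ be the value of $y_i$ at the start of round $k$, and put $t_{k,i}=\langle g_k,x_k-y_{k,i}\rangle/(4R\sqrt{n_i})$. By induction, the weights are positive, the points $x_k$ and $y_{k,i}$ lie in $D$, and $|t_{k,i}|\le1/(2\sqrt{n_i})\le1/2$.

By the choice of $x_k$, Step 4 preserves $\sum_iW_i$. Each reset raises this sum by at most $1$, and there are at most $|I_0|N\le N^2$ resets. So $W_i\le N^2$ at all times. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\sum_{k\in J}t_{k,i}\le2L+1/4$. That is,
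$$\sum_{k\in J}\langle g_k,x_k-y_{k,i}\rangle\le(8L+1)R\sqrt{n_i}.$$

Next, $p\in D$ and $\|g_k\|\le1$, so
$$\|y_{k+1,i}-p\|^2\le\|y_{k,i}-p\|^2-\frac{2R}{\sqrt{n_i}}\langle g_k,y_{k,i}-p\rangle+\frac{R^2}{n_i}.$$
Summing over $J$ gives $\sum_{k\in J}\langle g_k,y_{k,i}-p\rangle\le\frac52R\sqrt{n_i}$. Add the two estimates and use $L\ge1$. ∎

**Theorem 3.7** *On every problem, Algorithm 3.5 satisfies*
$$r_\nu\le\frac{96R\log N}{\sqrt N}\qquad\text{and}\qquad\rho_i(\hat x)\le\frac{672R\log^2N}{\omega_i^{3/2}\sqrt N}\quad\text{for all }i.$$

*Proof* All queries lie in $D$, so (3.1) gives $\gamma_i\ell_{k,i}\le2R$, and hence $\gamma_iM_i\le2R$. By Lemma 2.2 and (3.1), we have $2\langle g_k,x_k-p\rangle\ge r_k\ge0$ in every round. If $i$ is selected in round $k$, then also $2\langle g_k,x_k-p\rangle\ge\gamma_i\ell_{k,i}$. Lemma 3.6 therefore yields
$$\sum_{k=1}^Nr_k\le24RL\sqrt N,\qquad\gamma_iU_i\le2R+24RL\sqrt{n_i}\quad\text{at all times}. \tag{3.5}$$

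Consider an $i$-block in which $i$ is selected at least once. Then $M_i>0$, and during the block $U_i$ grows from $M_i$ to at most $(1+n_iN)M_i\le N^2M_i$. Each selection of $i$ raises $\log U_i$ by at least $q_{k,i}$. So the numbers $q_{k,i}$, over the rounds of the block in which $i$ is selected, sum to at most $2L$. Since $n_i\le N/2$, there are at most $3N/(2n_i)$ such blocks. Hence
$$\sum_{k=1}^N\pi_k\le\sum_{i\in I}\omega_in_i\cdot\frac{3N}{2n_i}\cdot2L\le3NL. \tag{3.6}$$

Step 5 discards at most $\sum_{i\in I}n_i\le N/2$ rounds. By (3.5) and (3.6), the quantity minimized there has total at most $2N$, so its minimum is at most $4$. Thus $r_\nu\le96RL/\sqrt N$ and $\pi_\nu\le12L$.

Fix $i\ge1$. There are three cases.

*Case 1: $i\notin I$.* Then $\omega_iN<2$, so $\rho_i(\hat x)\le2R\le3R/\sqrt{\omega_iN}$.

*Case 2: $i\in I$ and $\nu$ is a jump of $i$.* Since $\nu$ was not discarded, a later $i$-block contains a jump $l$ of $i$. In that block $M_i\ge\ell_{\nu,i}$, so $\ell_{l,i}>N\ell_{\nu,i}$. Hence $\rho_i(\hat x)\le\gamma_i\ell_{l,i}/N\le2R/N$.

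*Case 3: $i\in I$ and $\nu$ is not a jump of $i$.* Take the value of $U_i$ in Step 2 of round $\nu$. By (3.5),
$$\rho_i(\hat x)\le\gamma_i\ell_{\nu,i}=q_{\nu,i}\,\gamma_i(U_i+\ell_{\nu,i})\le\frac{12L}{\omega_in_i}\cdot28RL\sqrt{n_i}.$$
Finally, $n_i\ge\omega_iN/4$.

In each case the stated bound follows. ∎

The exponent $3/2$ cannot be lowered.

**Theorem 3.8** *Let $m\ge16$ and $N\ge m^3$, and suppose that $s:=\lceil\log_2(N+1)\rceil\le m/2$. For every deterministic method with $N$ rounds there is a problem with $m$ single-valued mappings such that*
$$\max_{j\le m}\rho_j(\hat x)\ge\frac{m^{3/2}R}{64\sqrt{sN}}.$$

*Proof* **Parameters.** Put $T=\lfloor m/(2s)\rfloor$ and $n=\lceil(N+1)/T\rceil$. Then $T\ge m/(4s)$, and
$$m^2\le n\le\min\{N+1,\ 16sN/m\}.$$
Define
$$\theta=\frac1{2\sqrt n},\qquad\tau=\frac{m\theta}4,\qquad\sigma=\frac1{4\sqrt{N+1}},\qquad L_t=\tau\Big(\frac\tau\sigma\Big)^{t-1}\quad(1\le t\le T).$$
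We have $\sigma\le\tau\le1/8$ and $\theta\sqrt m\le1/8$. Take orthonormal vectors $b_{t,i}$, for $t\le T$ and $i\le m$. Let $B$ be their span, and let $\Delta$ be the convex hull of the points $b_{t,i}/2$.

**The answers.** Treat the output as one more query, and answer a repeated query as before. Number the distinct queries $x_1,\dots,x_K$, where $K\le N+1$. We say that $x_k$ belongs to *phase* $t=\lceil k/n\rceil\le T$. Phase $t$ has a set $A_t$ of active indices with $|A_t|\ge m/2$, and $A_1=\{1,\dots,m\}$.

Given $x_k$ in phase $t$, choose a unit vector $e_k$ orthogonal to $B$, to $x_k$ and to $e_1,\dots,e_{k-1}$. Write $P_\Delta x_k=\frac12\sum_{u,i}\xi_{u,i}b_{u,i}$, where $\xi$ is a probability vector. Put
$$V_k=\Big\{i\in A_t:\ \xi_{t,i}\le\frac4m\sum_{l=1}^m\xi_{t,l}\Big\}.$$
Fewer than $m/4$ indices violate this inequality, so $|V_k|>|A_t|/2$. For $i\in V_k$, put
$$c=2\Big(\tau b_{t,i}-\theta\sum_{l=1}^mb_{t,l}\Big),\qquad h_{k,i}=e_k+c^{x_k}.$$
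Then $\|c\|\le1/2$, and so $1\le\|h_{k,i}\|^2\le2$. Also, by the definition of $V_k$,
$$\langle c,P_\Delta x_k\rangle=\tau\xi_{t,i}-\theta\sum_l\xi_{t,l}\le0. \tag{3.7}$$
For $i\le m$ we answer
$$S_ix_k=\begin{cases}x_k+L_th_{k,i},&i\in V_k,\\ x_k+\sigma e_k,&i\notin V_k.\end{cases}$$

At the end of each phase, including a final incomplete one, choose $Z_t\subset A_t$ with $|Z_t|\le s$ that meets every set $V_k$ of the phase. Such a set exists. Indeed, by double counting, some index lies in more than half of the sets not yet met, and after $s$ such choices fewer than $n2^{-s}\le1$ sets remain. Put $A_{t+1}=A_t\setminus Z_t$. Since $Ts\le m/2$, the condition $|A_t|\ge m/2$ persists.

**The problem.** Let the output be $x_\nu$, in phase $t^*$, and choose $j\in V_\nu\cap Z_{t^*}$. Define
$$p=\tfrac12b_{t^*,j}+\theta\sum_{k\text{ in phase }t^*}e_k+\sigma\sum_{k=1}^Ke_k.$$
Then $\|p\|^2\le\frac14+(\frac12+\frac14)^2<1$. Since $\langle e_k,p-x_k\rangle\ge\sigma$, the point $p$ was never queried. For $i\le m$, put $S_ix=p$ at every point $x$ that was not queried. Then $F(S_i)=\{p\}$, and on this problem the method makes the same queries and returns $x_\nu$.

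We claim that (2.1) holds with the constants in $[0,1)$ given by
$$1-\kappa_j=\frac\tau{L_{t^*}},\qquad1-\kappa_i=\frac\sigma{L_T}\quad(i\le m,\ i\ne j).$$
This is clear at points that were not queried. At $x_k$ with $i\notin V_k$ it follows from $\langle e_k,p-x_k\rangle\ge\sigma$.

Now let $x_k$ lie in phase $t$, and let $i\in V_k$. Since $\|h_{k,i}\|^2\le2$, it suffices to show that
$$\langle h_{k,i},p-x_k\rangle\ge(1-\kappa_i)L_t. \tag{3.8}$$
By Lemma 2.4 and (3.7),
$$\langle h_{k,i},p-x_k\rangle\ge\sigma+\theta\mathbf 1[t=t^*]+\big\langle c,\tfrac12b_{t^*,j}\big\rangle=\sigma+\tau\mathbf 1[t=t^*,\ i=j].$$
If $i\ne j$, the right side of (3.8) is at most $\sigma$. If $i=j$, then $t\le t^*$, because $j$ is inactive after phase $t^*$. The right side of (3.8) then equals $\tau$ for $t=t^*$, and is at most $\sigma$ for $t<t^*$. This proves the claim.

Finally, $j\in V_\nu$, so
$$\rho_j(x_\nu)=\frac\tau2\|h_{\nu,j}\|\ge\frac m{16\sqrt n}\ge\frac{m^{3/2}}{64\sqrt{sN}}.\qquad∎$$

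Call an exponent $\alpha\ge0$ *achievable* if there is a constant $c>0$ such that, for every $N\ge3$, some method guarantees on all problems
$$\mathbb E\rho_i(\hat x)\le c\,i^\alpha(\log N)^c\,R/\sqrt N\qquad\text{for all }i.$$

**Corollary 3.9** *The infimum of the achievable exponents is $1$ for randomized methods and $3/2$ for deterministic methods.*

*Proof* For $b>1$, take $\omega_i$ proportional to $i^{-b}$. Lemma 3.2 achieves the exponent $b$, and Theorem 3.7 achieves $3b/2$ deterministically.

For the randomized lower bound, apply Lemma 3.3 with $\varepsilon=1/10$, $\delta=1/m$ and $N=4000m^2$. Some $j\le m$ has $\bar q_j\le2/m$, and on the corresponding problem $\mathbb E\rho_j(\hat x)\ge mR/(4\sqrt N)$. For the deterministic lower bound, apply Theorem 3.8 with $N=m^3$. Letting $m\to\infty$ excludes $\alpha<1$ and $\alpha<3/2$, respectively. ∎

**Remark 3.10**

(i) Suppose that all constants of a finite family are known. In Algorithm 3.1, put all the weight on an index maximizing $\gamma_i\ell_{k,i}$, and return the iterate at which this maximum is least. The proof of Lemma 3.2 gives $\max_i\rho_i(\hat x)\le R/\sqrt N$. Lemma 3.3 with $m=1$ shows that this is asymptotically sharp. Without information on the constants, (3.4) and rule (a) with $\omega_i=1/m$ give the factor $m$.

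(ii) The lower bounds hold within the class of mappings considered in [9]. In both constructions $\|x-S_ix\|$ is bounded away from zero outside the region where $S_i$ is constant, so $x_n-S_ix_n\to0$ forces $x_n$ to converge to the fixed point. Hence $I-S_i$ is demiclosed at zero. No choice of inertia, viscosity or weights in (1.2) can therefore beat these bounds.

(iii) If the $\kappa_i$ are replaced by the least admissible constants, each $\rho_i$ can only increase. So the lower bounds also hold for that normalization.

(iv) The results are worst-case statements for known $R$ and $N$, and they do not assert convergence of an infinite sequence. The hard mappings depend on $N$ and are discontinuous. We make no claim about smaller classes, such as strict pseudocontractions [1, 15].

## 4 Examples

The following examples are exact computations. We report no numerical experiments.

**Example 4.1** As in [9, Example 4.1], let $S_ix$ be the segment joining $-(1+i)x$ and $-\frac{1+2i}2x$. Then $F(S_i)=\{0\}$, and
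$$\mathcal H(S_ix,\{0\})=(1+i)\|x\|,\qquad d(x,S_ix)=\tfrac{2i+3}2\|x\|.$$
The least demicontractive constant therefore satisfies
$$1-\kappa_i=\frac{4i+9}{(2i+3)^2}\to0.$$
Thus $\sup_i\kappa_i=1$, and no weights satisfy (1.3). Both of our algorithms apply whenever $f$ satisfies (A1)–(A3) and $0\in EP(f)$. For instance, rule (a) with $\omega_i=1/(i(i+1))$ gives
$$\mathbb E\,d(\hat x,S_i\hat x)\le\frac{2i(i+1)(2i+3)^2}{4i+9}\,\frac R{\sqrt N}\qquad\text{for all }i.$$

**Example 4.2** Suppose that only $\kappa=\max_i\kappa_i$ is known, as in (1.3). One may treat every mapping as $\kappa$-demicontractive and put all the weight in Algorithm 3.1 on the largest $\ell_{k,i}$. This guarantees the factor $1/(1-\kappa)$. For $m=100$, it compares with Theorem 3.4(ii) as follows.

| $\kappa$ | $0$ | $0.5$ | $0.9$ | $0.99$ | $\to1$ |
|---|---|---|---|---|---|
| $1/(1-\kappa)$ | $1$ | $2$ | $10$ | $100$ | $\to\infty$ |
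| Optimal factor | $1$ | $1.98$ | $9.17$ | $50.25$ | $\to100$ |

The ratio of the two factors is $1+\kappa/(m(1-\kappa))$. Replacing each $\kappa_i$ by $\kappa$ is thus nearly optimal when $m(1-\kappa)$ is large. When $m(1-\kappa)$ is small, this guarantee is far from optimal.

## 5 Conclusion

Unknown Lipschitz-like constants cost a bounded number of repeated steps, whereas unknown demicontractive constants cost a factor polynomial in the number of mappings. In an infinite-dimensional Hilbert space with a known distance bound, the condition $\sum_i1/a_i\le1$ describes exactly the residual bounds that randomized methods can guarantee for all $N$. For deterministic methods the critical exponent rises from $1$ to $3/2$. We have not determined the exact logarithmic factor in the deterministic case, nor the deterministic price for fixed $m$ as $N\to\infty$.
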